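\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\Bbbk}
\newcommand{\CF}{\mathcal{C}(F)}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relu}{ReLU}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{The Cost of Topology in the Linear Pieces of\\ ReLU Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cell structure of the decision boundary of a generic ReLU network constrains its homology, in every input dimension and with no restriction on depth. First, we find the least number of linear pieces needed to reach any prescribed Betti numbers, up to a factor $1+o(1)$. On an $m$-dimensional boundary with $R$ pieces, a homology class of degree $k$ or $m-k$, with $k\le m/2$, costs $2^m k!/(\log_2R)^k$ pieces, and the costs in different degrees add. Second, we find all linear inequalities between the numbers of cells of each dimension and the Betti numbers. They define an explicit polyhedral cone. Both results include unbounded decision boundaries. The bounds come from a differential that couples the face rings of the pieces along Masden's sign sequence complex. The matching constructions occupy open sets of parameters of ordinary fully-connected networks.
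\end{abstract}

\section{Introduction}

Two measures of the expressivity of a ReLU classifier are in common use. One counts linear regions, or linear pieces of the decision boundary \cite{montufar,hanin,piwek}. The other counts holes, by means of Betti numbers \cite{bianchini,ergen}. Both can be read from the canonical polyhedral complex of Grigsby and Lindsey \cite{gl}. Masden \cite{masden} showed that for almost every network this complex is dual to a subcomplex of a hypercube. She used the duality to compute the cells of all dimensions and the Betti numbers of the decision boundary, with the aim of connecting combinatorics to topology.

This leaves the question of what the connection is. How many pieces does a given amount of topology require? Which relations hold between the cell counts and the Betti numbers that her algorithm returns?

We answer the first question asymptotically, and the second completely for linear relations. The hypercube enters in two ways. It gives consistent labels to the facets of all pieces, so that one system of linear forms serves for all their face rings. It also supplies an isoperimetric inequality, which accounts for the logarithms.

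Our contributions are the following.
\begin{itemize}
\item We give an asymptotic formula for the least number of linear pieces of a generic decision boundary whose Betti numbers are at least a given vector (Theorem \ref{thm:cost}).
\item We determine the closed convex hull of all vectors of cell counts and Betti numbers of such boundaries (Theorem \ref{thm:cone}).
\item We show how to form products and disjoint unions of model decision boundaries without creating extra cells, and how to realize the results on open sets of fully-connected networks (Lemmas \ref{lem:realize}--\ref{lem:models}).
\end{itemize}

\section{Related work}

Bianchini and Scarselli \cite{bianchini} and Ergen and Grillo \cite{ergen} bound Betti numbers in terms of the architecture, and Beshkov \cite{beshkov} studies the homology of the image of a network. Piwek, Klukowski and Hu \cite{piwek} count boundary pieces, and Gaines and Bi \cite{gaines} study the adjacency graph of the regions. The usual link between the two kinds of measure is that a Betti number is at most a number of cells. Together with \cite{masden} and isoperimetry, this gives the order of magnitude of our lower bound. It does not give the constants, the additivity across degrees, or the matching networks.

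Face numbers of cubical complexes are usually expressed through Adin's $h$-vectors \cite{adin}, and our polynomial $h$ is a reversed and rescaled form of his short $h$-polynomial. For a sphere, inequalities \eqref{eq:first} below have the form of those proposed for cubical polytopes in \cite{adin,bbc}. Results on that conjecture include \cite{klee,akn} and the recent lower bound theorem \cite{clbt}. We make no claim about general cubical polytopes. Our subject is manifolds with arbitrary homology and with ends, and their realization by networks. The closest simplicial results are the inequalities of Murai and Novik \cite{mn} for manifolds with boundary and the weighted bounds on Betti numbers of Novik and Swartz \cite{ns}.

Several ideas are borrowed. The main algebraic input is the anisotropy theorem of Papadakis and Petrotou \cite{pp}, in the form given by Karu and Xiao \cite{kx}. We apply it to an ideal, in the manner of Adiprasito's biased pairings \cite{adiprasito}. Our differential is built from the noncommutative differential forms on two points, and such forms were used to model cohomology by Karoubi \cite{karoubi}. The manifolds $W_{k,n}$ are mirror complexes \cite{bbc}. For $k=1$ they are surfaces of the kind found by McMullen, Schulz and Wills \cite{msw}. We realize them by combining folding \cite{montufar} with a triangular perturbation like that of Sanyal and Ziegler \cite{sz}. Condition (T2) below is a version of the kink qualification of Griewank and Walther \cite{gw}.

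\section{The cells and homology of the decision boundary}

This section states the two theorems. Proofs are in the Appendix.

\subsection{Preliminaries}

Let $F:\R^{n_0}\to\R$ be a fully-connected ReLU network with an affine output, and put $m=n_0-1\ge1$. As in \cite{masden}, the output counts as a last neuron in the canonical polyhedral complex $\CF$. The decision boundary $Z=F^{-1}(0)$ is then a subcomplex.

\begin{defn}
A network is \textbf{regular} if it is generic and supertransversal in the sense of \cite{masden}, and its first layer has at least $n_0$ neurons. For a regular network, $f_j$ is the number of $j$-cells of $Z$, bounded or not, and $\beta_j$ is the $j$th reduced mod-two Betti number of the one-point compactification $Z\cup\{\infty\}$. The $m$-cells of $Z$ are its \textbf{pieces}.
\end{defn}

Almost every network whose first layer has at least $n_0$ neurons is regular \cite{gl,masden}. A network with a narrower first layer factors through a smaller input space. If $Z$ is compact, the $\beta_j$ are its ordinary Betti numbers. In all asymptotic statements $m$ is fixed, and the error terms do not depend on the architecture.

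\subsection{The number of pieces needed for given homology}

For a vector $b=(b_0,\dots,b_m)$ of nonnegative integers, let $R(b)$ be the least number of pieces among regular networks on $\R^{m+1}$, of any architecture, with $\beta_j\ge b_j$ for all $j$. Write $|b|=\sum_j b_j$ and
\[
b_k^*=\begin{cases} b_k+\max(b_k,b_{m-k}) & \text{if } k<m/2,\\ b_k&\text{if } k=m/2.\end{cases}
\]

\begin{theorem}\label{thm:cost}
As $|b|\to\infty$,
\[
R(b)=(1+o(1))\;2^m\sum_{0\le k\le m/2}\frac{k!\;b_k^*}{(\log_2|b|)^k}.
\]
If $b_j=b_{m-j}$ for all $j$, this value is attained asymptotically by compact decision boundaries.
\end{theorem}

The maximum appears because the cheapest way to obtain a class of degree $k<m/2$ is together with a dual class of degree $m-k$.

\subsection{All linear relations}

Define
\[
h(t)=\sum_{j=0}^m f_j\Big(\frac{t-1}{2}\Big)^j=\sum_{j=0}^m h_jt^j,\qquad P(t)=\sum_{j=0}^m\beta_jt^j .
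\]
Euler's relation says that $h(-1)=P(-1)$. So there are unique numbers $q_0,\dots,q_{m-1}$ with
\begin{equation}\label{eq:q}
h(t)=P(t)+(1+t)\sum_{j=0}^{m-1}q_jt^j .
\end{equation}
We set $q_{-1}=q_m=0$.

\begin{theorem}\label{thm:cone}
The closed convex hull of the vectors $(f_0,\dots,f_m,\beta_0,\dots,\beta_m)$ of regular networks on $\R^{m+1}$ is the cone defined by Euler's relation, the inequalities $\beta_j\ge0$, and
\begin{align}
q_k-q_{k-1}&\ge\beta_k &&(0\le k<m/2),\label{eq:first}\\
q_{m-k}-q_{k-1}&\ge\max(0,\beta_k-\beta_{m-k})&&(0\le k\le m/2).\label{eq:second}
\end{align}
\end{theorem}

Thus any affine inequality between cell counts and Betti numbers that holds for all regular networks on $\R^{m+1}$ follows from this list.

\section{Construction of extremal decision boundaries}

It is convenient to build examples with skip connections, and with the points at infinity placed on a finite hyperplane.

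\begin{defn}\label{def:template}
Consider functions $z_1,\dots,z_n,G$ of $\xi\in\R^{m+1}$, where each neuron $z_i$ is an affine expression in $\xi,|z_1|,\dots,|z_{i-1}|$, and $G$ is an affine expression in $\xi,|z_1|,\dots,|z_n|$. Let $w$ be a nonconstant affine function of $\xi$, or the constant $1$, and put $\Sigma=\{G=0,\ w\ge0\}$. For $\sigma\in\{\pm1\}^n$, let $z_i^\sigma$ and $G^\sigma$ be the affine functions obtained by replacing every $|z_j|$ with $\sigma_jz_j$. These data form a \textbf{template} of dimension $m$ if:
\begin{itemize}
\item[(T1)] The function $G^\infty$ obtained by deleting all constant terms from all the expressions vanishes only at the origin.
\item[(T2)] Whenever $\xi\in\Sigma$ and $\sigma_iz_i(\xi)\ge0$ for all $i$, those of the functions $w,z_1^\sigma,\dots,z_n^\sigma,G^\sigma$ which vanish at $\xi$ have linearly independent gradients.
\end{itemize}
The template is \textbf{closed} if $w=1$.
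\end{defn}

The signs of $w,z_1,\dots,z_n$ make $\Sigma$ a compact polyhedral complex. We define $(h,P)$ for a template from the cells on which $w>0$ and from the mod-two homology of the pair $(\Sigma,\Sigma\cap\{w=0\})$.

\begin{lemma}\label{lem:realize}
For every template of dimension $m\ge1$ there is a nonempty open set of fully-connected networks on $\R^{m+1}$, almost all of which are regular and have the same $(h,P)$ as the template. Their decision boundaries are compact if $w>0$ on $\Sigma$.
\end{lemma}

\begin{lemma}\label{lem:operations}
Let two templates have dimensions $m',m''$ and polynomials $(h',P')$, $(h'',P'')$.
\begin{enumerate}
\item If the first is closed, there is a template of dimension $m'+m''$ with polynomials $(h'h'',P'P'')$. It is closed if both are.
\item If $m'=m''\ge1$, there is a template of that dimension with polynomials $(h'+h'',P'+P'')$. It has $w>0$ on $\Sigma$ if both do.
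\end{enumerate}
\end{lemma}

We call these the product and the union. Write $[a,b]=t^a+t^{a+1}+\dots+t^b$.

\begin{lemma}\label{lem:models}
The following templates exist. The first three are closed, and $W_{k,n}$ has $2^n$ pieces.
\begin{center}
\begin{tabular}{llll}
\toprule
Template & Dimension & $(h,P)$ & \\
\midrule
$S^r$ & $r\ge0$ & $(2[0,r],\ 1+t^r)$ & \\
$\Gamma_p$ & $1$ & $(p(1+t),\ 1+t)$ & $p\ge2$\\
$W_{k,n}$ & $2k\ge0$ & $\frac{2^{n-2k}n^k}{k!}\big((t^k,t^k)+O(1/n)\big)$ & $n\to\infty$\\
$E^r$ & $r\ge1$ & $(t^r,\ t^r)$ & \\
$Y^r_p$ & $r\ge3$ & $2p\,(2[1,r-1]+t^r,\ t)+O(1)$ & $p\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

Here $S^r$ is a sphere, $\Gamma_p$ is a polygon, $E^r$ is a Euclidean space, and $Y_p^r$ is a sphere with $2p$ punctures. A factor $E^0$ in a product is to be omitted.

\section{Applications to topological expressivity}

Theorem \ref{thm:cost} says, for example, that a compact decision surface in $\R^3$ of total genus at least $g$ needs $(8+o(1))\,g/\log_2g$ pieces, and that this many suffice. It also determines the order of the number of linear regions of the whole network.

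\begin{cor}\label{cor:regions}
Fix $j$ and let $k=\min(j,m-j)$. As $b\to\infty$, the least number of top-dimensional cells of $\CF$ among regular networks with $\beta_j\ge b$ is $\Theta(b/(\log b)^k)$.
\end{cor}

Theorem \ref{thm:cone} gives bounds that can be evaluated from the output of Masden's algorithm without any homology computation. It implies $q_j\ge0$ for all $j$. Setting $t=1$ in \eqref{eq:q} therefore gives
\[
\beta_0+\dots+\beta_m\le f_0 .
\]
So the total Betti number is at most the number of vertices on the decision boundary. For a compact decision boundary in $\R^4$ we have $f_1=3f_0$ and $f_2=2f_0+f_3$, and \eqref{eq:first} with $k=1$ becomes
\[
4f_0-3f_3\ge16(\beta_1-\beta_0).
\]
The template $S^1\times S^2$, with $f_0=24$ and $f_3=32$, gives equality.

\section{Conclusion and further directions}

Our lower bounds use only the cubical duality and the convexity of the cells. The constructions show that the layered form of a network imposes nothing further, either on the linear relations or on the leading order of the number of pieces. The extremal networks are deep, and the corresponding problems at fixed depth are not treated here. Nor do we describe the exact set of integer vectors $(f,\beta)$, or the cost of invariants finer than homology.

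\begin{thebibliography}{99}
\bibitem{montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
\bibitem{hanin} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
\bibitem{piwek} P. Piwek, A. Klukowski and T. Hu. Exact count of boundary pieces of ReLU classifiers: towards the proper complexity measure for classification. arXiv:2306.08805.
\bibitem{bianchini} M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. IEEE Trans. Neural Netw. Learn. Syst. 25, 2014.
\bibitem{ergen} E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. COLT, 2024.
\bibitem{gl} J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052.
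\bibitem{masden} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.
\bibitem{beshkov} K. Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931.
\bibitem{gaines} B. Gaines and J. Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728.
\bibitem{adin} R. Adin. A new cubical $h$-vector. Discrete Math. 157, 1996.
\bibitem{bbc} E. Babson, L. Billera and C. Chan. Neighborly cubical spheres and a cubical lower bound conjecture. Israel J. Math. 102, 1997.
\bibitem{klee} S. Klee. Lower bounds for cubical pseudomanifolds. arXiv:0910.0042.
\bibitem{akn} R. Adin, D. Kalmanovich and E. Nevo. On the cone of $f$-vectors of cubical polytopes. arXiv:1801.00163.
\bibitem{clbt} The lower bound theorem for cubical polytopes. arXiv:2612.40165.
\bibitem{mn} S. Murai and I. Novik. Face numbers of manifolds with boundary. arXiv:1509.05115.
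\bibitem{ns} I. Novik and E. Swartz. $g$-vectors of manifolds with boundary. arXiv:1909.06729.
\bibitem{pp} S. Papadakis and V. Petrotou. The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.
\bibitem{kx} K. Karu and E. Xiao. On the anisotropy theorem of Papadakis and Petrotou. arXiv:2204.07758.
\bibitem{adiprasito} K. Adiprasito. Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454.
\bibitem{karoubi} M. Karoubi. Formes diff\'erentielles non commutatives et cohomologie \`a coefficients arbitraires. Trans. Amer. Math. Soc. 347, 1995.
\bibitem{msw} P. McMullen, C. Schulz and J. Wills. Polyhedral 2-manifolds in $E^3$ with unusually large genus. Israel J. Math. 46, 1983.
\bibitem{sz} R. Sanyal and G. Ziegler. Construction and analysis of projected deformed products. Discrete Comput. Geom. 43, 2010.
\bibitem{gw} A. Griewank and A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. Optim. Methods Softw. 31, 2016.
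\bibitem{stanley} R. Stanley. Combinatorics and Commutative Algebra, second edition. Birkh\"auser, 1996.
\bibitem{hart} S. Hart. A note on the edges of the $n$-cube. Discrete Math. 14, 1976.
\end{thebibliography}

\appendix
\section{Mathematical Background and Proofs}

\subsection{Mathematical Background}

\paragraph{The dual cubical complex.}
Let $F$ be regular, with $N$ hidden neurons. The sign sequence of a cell of $Z$ lists the signs of their preactivations on its relative interior. We use the following results of \cite{masden}.
\begin{itemize}
\item A cell of $Z$ is determined by its sign sequence, and a $j$-cell has exactly $m-j$ zeros.
\item Replacing some zeros by arbitrary signs gives the sign sequence of a cell of $Z$. The cells so obtained are exactly those which have the given cell as a face.
\item Every cell has a vertex.
\end{itemize}
Consequently the sign sequences are the centers of the cubes of a subcomplex $K$ of $[-1,1]^N$. Each $j$-cell lies in $2^{m-j}$ pieces, and each piece is a simple polyhedron. The cells containing a given cell are arranged like the coordinate orthants of a Euclidean space, so $Z$ is an $m$-manifold. We relabel the hypercube as $[0,1]^N$ and write $v^i$ for the vertex $v$ with its $i$th coordinate changed.

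Let $C$ be the mod-two cellular cochain complex of $K$, and let $C^\circ$ be the subcomplex spanned by the cubes dual to bounded cells. Then
\begin{equation}\label{eq:duality}
\dim H^j(C)=\beta_{m-j},\qquad \dim H^j(C^\circ)=\beta_j .
\end{equation}
Indeed, after reversing degrees, $C$ is the reduced cellular chain complex of $Z\cup\{\infty\}$, and $C^\circ$ is the chain complex of the union of the bounded cells. An unbounded polyhedron with a vertex deformation retracts to its boundary, so this union is a deformation retract of $Z$. Finally $\dim H_{m-j}(Z)=\dim H_c^j(Z)=\beta_j$ by Poincar\'e duality.

\paragraph{Face rings.}
Let $\kk=\mathbb{F}_2(a_{ji})$, with indeterminates $a_{ji}$ for $1\le j\le m$ and $0\le i\le N$. For a simplicial complex $\Delta$ on a subset of $\{0,\dots,N\}$, the face ring $\kk[\Delta]$ is the quotient of $\kk[x_0,\dots,x_N]$ by the monomials whose support is not in $\Delta$. Put $\theta_j=\sum_ia_{ji}x_i$ and $\Theta=(\theta_1,\dots,\theta_m)$.

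We use two facts from \cite[Chapter II]{stanley}, for a simplicial ball or sphere $\Delta$ of dimension $m-1$. First, $\Theta$ is a regular sequence on $\kk[\Delta]$ and on the ideal $\mathfrak a$ spanned by the monomials whose support is not a boundary face. Second, $\dim(\mathfrak a/\Theta\mathfrak a)_j=\dim(\kk[\Delta]/\Theta)_{m-j}$. We also use the following result.

\begin{theorem}[{\cite{pp}; \cite[Theorem 1.2]{kx}}]\label{thm:aniso}
Let $\Delta$ be a simplicial $(m-1)$-sphere and $l=\sum_ix_i$. If $2j\le m$ and $u\in(\kk[\Delta]/\Theta)_j$ is nonzero, then $l^{m-2j}u^2\ne0$.
\end{theorem}

Our field may contain indeterminates belonging to non-vertices of $\Delta$. This is harmless, since an anisotropic quadratic form remains anisotropic over a purely transcendental extension.

\paragraph{Isoperimetry.}
In a subgraph of a hypercube with $s$ vertices, the sum of the degrees is at most $s\log_2s$ \cite{hart}.

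\subsection{New Definitions and Proofs}

\subsubsection*{Coupling the face rings}

For a vertex $v$ of $K$, let $\Delta_v$ consist of the sets $I$ such that the cube through $v$ with directions $I$ belongs to $K$. These sets index the faces of the piece dual to $v$.

\begin{defn}
Let $B=\bigoplus_v\kk[\Delta_v]$. Its monomial basis consists of the pairs $(v,\alpha)$ with $\alpha\in\mathbb{N}^N$ and $\supp\alpha\in\Delta_v$, graded by $|\alpha|$. The \textbf{carrier} of $(v,\alpha)$ is the cube through $v$ with directions $\supp\alpha$. Let $B^\circ\subset B$ be spanned by the monomials whose carrier is dual to a bounded cell. Define
\[
x_i(v,\alpha)=(v,\alpha+e_i),\qquad \tilde x_i(v,\alpha)=(v^i,\alpha+e_i),\qquad D=\sum_{i=1}^N(x_i+\tilde x_i),
\]
where a monomial with carrier outside $K$ is zero. Put $M=B/\Theta B$, $M^\circ=B^\circ/\Theta B^\circ$ and $\omega=x_1+\dots+x_N$.
\end{defn}

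All these operators commute and preserve $B^\circ$, and $\tilde x_i^2=x_i^2$. Since the characteristic is two, $D^2=0$. So $M$ and $M^\circ$ are cochain complexes. Multiplication by $\omega$ and the natural map $M^\circ\to M$ commute with $D$.

\begin{lemma}\label{lem:inject}
The sequence $\Theta$ is regular on $B$ and on $B^\circ$, and
\[
\dim M_j=2^mh_{m-j},\qquad\dim M^\circ_j=2^mh_j.
\]
The map $M_j^\circ\to M_j$ is injective for $2j\le m$. The map $\omega:M_j^\circ\to M_{j+1}$ is injective for $2j<m$.
\end{lemma}

\begin{proof}
If the piece dual to $v$ is bounded, then $\Delta_v$ is a polytopal $(m-1)$-sphere, and we put $\hat\Delta=\Delta_v$. Otherwise, cut the piece down to a polytope by a half-space containing all its vertices in its interior, and label the new facet $0$. The result is a simple polytope. Let $\hat\Delta$ be its dual sphere. Then $\Delta_v$ is the ball obtained by deleting the vertex $0$, and its boundary faces index the unbounded faces of the piece.

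In both cases the summand of $B^\circ$ at $v$ is the ideal $\mathfrak a$ described above. This gives regularity. The Hilbert series of $B$ is $\sum_jf_j2^{m-j}(t/(1-t))^{m-j}$, and multiplying by $(1-t)^m$ gives $2^mt^mh(1/t)$. Both dimension formulas follow.

Let $A=\kk[\hat\Delta]/\Theta$. In the unbounded case, $\mathfrak a$ is the kernel of the restriction from $\kk[\hat\Delta]$ to the face ring of the closed star of $0$. That star is an $(m-1)$-ball, so $\Theta$ is regular on its ring. Hence $\mathfrak a/\Theta\mathfrak a$ embeds in $A$. In both cases $x_0\mathfrak a=0$ and $A/(x_0)=\kk[\Delta_v]/\Theta$.

Take $u\in\mathfrak a/\Theta\mathfrak a$ of degree $j$. If $u\in(x_0)$, then $u^2=0$, so $u=0$ when $2j\le m$, by Theorem \ref{thm:aniso}. If $\omega u=lu\in(x_0)$, then $lu^2=0$, so $u=0$ when $2j<m$.
\end{proof}

\begin{lemma}\label{lem:cohomology}
We have $\dim H^j(M)=2^m\beta_{m-j}$ and $\dim H^j(M^\circ)=2^m\beta_j$, and $\omega$ acts as zero on $H^*(M^\circ)$. This remains true if $\Theta$ is replaced by any $m$ linear forms that are regular on $B$ and $B^\circ$, and $\omega$ by any linear form.
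\end{lemma}

\begin{proof}
We first compute the cohomology of $B$ and $B^\circ$. Let $\Omega$ have basis $x^a\epsilon_0,x^a\epsilon_1$ for $a\ge0$, with differential $x^a\epsilon_c\mapsto x^{a+1}(\epsilon_0+\epsilon_1)$. Then $B$ is obtained from $\Omega^{\otimes N}$ by setting to zero the monomials with carrier outside $K$.

For $a\ge1$, change to the basis $s_a=x^a(\epsilon_0+\epsilon_1)$ and $u_a=x^a\epsilon_0$. This respects carriers. Now $\Omega$ is the direct sum of two complexes. The first is spanned by $\epsilon_0,\epsilon_1,s_1$ and is the cochain complex of an interval. The second is spanned by the pairs $u_a\mapsto s_{a+1}$.

Split $B$ according to the set of tensor factors which lie in the second summand. The empty set contributes $C\otimes\kk$. If the set contains $i$, then the map $s_{a+1}\mapsto u_a$, $u_a\mapsto0$ in factor $i$ preserves carriers and is a contracting homotopy. The same applies to $B^\circ$. So $H^*(B)$ and $H^*(B^\circ)$ have the dimensions in \eqref{eq:duality}.

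Next take any linear forms $\phi_j=\sum_ic_{ji}x_i$, $1\le j\le r$. Let $\Lambda=\kk[\eta_1,\dots,\eta_r]/(\eta_1^2,\dots,\eta_r^2)$, and let $\delta=\sum_j\phi_j\eta_j$ be the Koszul differential on $B\otimes\Lambda$. We grade by the degree in $B$. The elements $g_i=1+\sum_jc_{ji}\eta_j$ satisfy $g_i^2=1$. Let $T$ be the $\Lambda$-linear involution which multiplies $(v,\alpha)$ by $\prod_ig_i^{v_i+\alpha_i}$. Then $Tx_iT=g_ix_i$ and $T\tilde x_iT=\tilde x_i$, so
\[
TDT=D+\delta .
\]
Therefore
\begin{equation}\label{eq:koszul}
\dim H^j(B\otimes\Lambda,D+\delta)=2^r\dim H^j(B),
\end{equation}
and likewise for $B^\circ$.

Apply this to $\Theta$. By regularity, the kernel of the projection $B\otimes\Lambda\to M\eta_1\cdots\eta_m$ is exact for $\delta$. It is a double complex with finitely many terms in each total degree, so it is exact for $D+\delta$. Thus the projection induces an isomorphism on cohomology. The same holds for $B^\circ$, and the two formulas follow.

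Finally apply \eqref{eq:koszul} to the $m+1$ forms $\Theta,\omega$. The same projection shows that $M^\circ\oplus M^\circ\eta_{m+1}$, with differential $D+\omega\eta_{m+1}$, has twice the cohomology of $M^\circ$. In the long exact sequence of the subcomplex $M^\circ\eta_{m+1}$ the connecting map is $\omega$, so this map vanishes.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:cone}]
Comparing Lemmas \ref{lem:inject} and \ref{lem:cohomology} with \eqref{eq:q}, we find
\begin{equation}\label{eq:ranks}
\rank(D|M_k^\circ)=2^mq_k,\qquad\rank(D|M_k)=2^mq_{m-1-k}.
\end{equation}
So the cocycles of degree $k$ have dimension $2^m(\beta_k+q_{k-1})$ in $M^\circ$ and $2^m(\beta_{m-k}+q_{m-k})$ in $M$.

For $2k<m$, the map $\omega:M_k^\circ\to M_{k+1}^\circ$ is injective, because its composite with the map to $M_{k+1}$ is. It sends cocycles to coboundaries. Hence $\beta_k+q_{k-1}\le q_k$, which is \eqref{eq:first}.

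For $2k\le m$, the injection $M_k^\circ\to M_k$ sends coboundaries to coboundaries and cocycles to cocycles. Hence $q_{k-1}\le q_{m-k}$ and $\beta_k+q_{k-1}\le\beta_{m-k}+q_{m-k}$, which is \eqref{eq:second}.
\end{proof}

\subsubsection*{The lower bound on the number of pieces}

Let $R=f_m$ be the number of vertices of $K$, and let $L=\log_2R$. Error terms refer to $R\to\infty$. For a set $I$ of directions put $V_I=\{v:I\in\Delta_v\}$, and let $\nu_k=\sum_{|I|=k}|V_I|$. If $i\notin I$ and $I\cup\{i\}\in\Delta_v$, then $v$ and $v^i$ both lie in $V_I$. Isoperimetry in each $V_I$ therefore gives $(k+1)\nu_{k+1}\le L\nu_k$. It follows that
\begin{equation}\label{eq:size}
\nu_k\le RL^k/k!,\qquad\dim B_k=O(RL^k),
\end{equation}
and that only $O(RL^k)$ monomials of $B_{k+1}$ fail to be squarefree.

The next lemma is the reason that costs in different degrees add.

\begin{lemma}\label{lem:rank}
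Let $0\le k<m$. Let $X$ be any set of monomials of $B_{k+1}$, and let $\pi_X$ be the coordinate projection onto their span. Then
\[
\rank(\pi_XD|B_k)\ge\frac{(k+1)|X|}{L}-o(RL^k).
\]
\end{lemma}

\begin{proof}
We may discard the monomials which are not squarefree, and write the others as pairs $(v,I)$. For $|I|=k$, define a graph on $V_I$ by joining $v$ to $v^i$ whenever $i\notin I$ and $(v,I\cup\{i\})\in X$. The degrees in all these graphs sum to at least $(k+1)|X|$.

Call $(v,I)$ heavy if the degree of $v$ in the graph on $V_I$ is at least $L^{1/2}$, and let $H$ be the number of heavy pairs. Edges with two heavy ends contribute at most $HL$ to the degree sum, by isoperimetry. The other edges contribute at most $2L^{1/2}\nu_k$. Hence
\[
H\ge(k+1)|X|/L-O(RL^{k-1/2}).
\]

Choose a set $J$ of directions by including each one independently with probability $L^{-1/4}$. Restrict the matrix of $\pi_XD$ to the sources $(v,I)$ with $I\cap J=\emptyset$, and to the targets with exactly one direction in $J$. This submatrix is block diagonal, with one block for each such $I$. Up to repeated edges, the block is the incidence matrix of the subgraph on $V_I$ formed by the edges with directions in $J$. In characteristic two its rank is the number of vertices minus the number of components. This equals $\sum_v(1-1/c_v)$, where $c_v$ is the size of the component of $v$.

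For a heavy pair $(v,I)$, with probability $1-o(1)$ the set $I$ misses $J$ and $v$ keeps at least $L^{1/4}/2$ edges. The second claim is Chebyshev's inequality for a binomial variable of mean at least $L^{1/4}$. So the expected rank is at least $(1-o(1))H$. Since $H\le\nu_k\le RL^k$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
For $2k<m$,
\[
\dim M_k\ge2^m(\beta_k+\beta_{m-k})+\frac{k+1}{L}\dim M_{k+1}-o(RL^k).
\]
\end{lemma}

\begin{proof}
Let $U=\Theta B_k+\omega B_k^\circ\subset B_{k+1}$. The image of $D:M_k\to M_{k+1}$ has dimension at most $\dim M_k-2^m\beta_{m-k}$. By Lemmas \ref{lem:inject} and \ref{lem:cohomology}, $\omega$ embeds the cocycles of $M_k^\circ$ in this image. They have dimension at least $2^m\beta_k$, and their images vanish modulo $U$. Thus
\begin{equation}\label{eq:upper}
\dim(DB_k+U)-\dim U\le\dim M_k-2^m(\beta_k+\beta_{m-k}).
\end{equation}

We now degenerate $U$ to a span of monomials. Give $x_i$ the weight $(k+2)^i$, so that distinct exponent vectors of degree $k+1$ have distinct weights. For nonzero $\tau\in\kk$, let $U_\tau$ be the image of $U$ under the substitution $x_i\mapsto\tau^{(k+2)^i}x_i$. This substitution is an automorphism of each face ring and preserves $B^\circ$. So Lemma \ref{lem:inject} holds for the substituted forms. Lemma \ref{lem:cohomology} then applies to them, with $D$ unchanged. Hence \eqref{eq:upper} holds for $U_\tau$.

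The space $U$ is a direct sum over the vertices $v$. In each summand choose a basis whose elements have distinct monomials of lowest weight. Apply the substitution and divide each basis element by the lowest power of $\tau$ that it contains. This gives a basis of $U_\tau$ depending polynomially on $\tau$. At $\tau=0$ it spans a monomial subspace $U_0$ of the same dimension. Rank cannot increase under specialization, and $\kk$ is infinite. So \eqref{eq:upper} holds for $U_0$.

Let $X$ be the set of monomials of $B_{k+1}$ outside $U_0$. For $U_0$, the left side of \eqref{eq:upper} is $\rank(\pi_XD|B_k)$. Also $|X|=\dim B_{k+1}/U\ge\dim M_{k+1}-\dim B_k$. Lemma \ref{lem:rank} and \eqref{eq:size} finish the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cost}]
Multiply the inequality of Lemma \ref{lem:step} by $k!/L^k$ and sum over $k<m/2$. The dimensions telescope. We have $\dim M_0=R$, and $\dim M_{m/2}\ge2^m\beta_{m/2}$ if $m$ is even.

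By \eqref{eq:second}, \eqref{eq:ranks} and \eqref{eq:size}, $\beta_k-\beta_{m-k}\le q_{m-k}=O(RL^{k-1})$. So $\beta_k^*\le\beta_k+\beta_{m-k}+O(RL^{k-1})$ for $k<m/2$. Together these give
\[
2^m\sum_{k\le m/2}\frac{k!\,\beta_k^*}{L^k}\le(1+o(1))R .
\]
Now let $\beta_j\ge b_j$ for all $j$, so that $\beta_k^*\ge b_k^*$. By \eqref{eq:duality} and \eqref{eq:size}, $R\to\infty$ as $|b|\to\infty$. The expression in the theorem is $O(|b|)$, so we may assume $R=O(|b|)$. Then $L\le\log_2|b|+O(1)$, and the bound follows.
\end{proof}

\subsubsection*{Templates and networks}

For a template, let $\mathcal S$ be the set of sign vectors of $(w,z_1,\dots,z_n)$ on $\Sigma$. By (T2), the points with a given sign vector form a relatively open polytope, of dimension $m$ minus the number of zeros. Its faces are obtained by turning further entries into zeros. So $(h,P)$ is computed from the members of $\mathcal S$ with $w>0$ by the same rule as for a regular network.

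\begin{lemma}\label{lem:stable}
A sufficiently small change in the coefficients of $z_1,\dots,z_n,G$ gives a template with the same set $\mathcal S$. Its set $\Sigma$ lies in any prescribed neighborhood of the original one.
\end{lemma}

\begin{proof}
The function $G-G^\infty$ is bounded, locally uniformly in the coefficients. So (T1) persists, and the zero sets stay in a fixed compact set. The last assertion follows by continuity.

Let $s\in\mathcal S$ occur at $\xi$. Call $s'$ an extension of $s$ if it is obtained by replacing some zeros by signs, using only $+$ for $w$. Given $s'$, choose $\sigma\in\{\pm1\}^n$ agreeing with its nonzero entries. By (T2) we can solve $G^\sigma=0$ near $\xi$, while giving small values with signs $s'$ to those of $w,z_i^\sigma$ which vanish at $\xi$. This remains possible after a small change of coefficients. At the solution $\sigma_iz_i^\sigma\ge0$ for all $i$, so by induction $z_i=z_i^\sigma$ and $G=G^\sigma$ there. Thus every extension of $s$, including $s$ itself, occurs both before and after the change.

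Conversely, suppose $s'$ occurs for a sequence of changes tending to zero. The corresponding points accumulate at a point of $\Sigma$, and $s'$ extends the sign vector of that point. So $s'\in\mathcal S$. Finally, with $\mathcal S$ fixed, (T2) is a finite list of open conditions.
\end{proof}

When a nonconstant $w$ is needed in a closed template, we replace $1$ by a nonconstant affine function which is positive on $\Sigma$.

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Take $w$ nonconstant. Choose an $(m+1)$-simplex in $\{w\ge0\}$ which contains $\Sigma$, has one facet in $\{w=0\}$, and has all other facets disjoint from $\Sigma$. After rescaling $w$, its barycentric coordinates are $(w,y_1,\dots,y_{m+1})$. Every affine function of $\xi$ is a linear form in $(w,y)$, so the formulas of the template become positively homogeneous in $(w,y)$.

Now set $w=1$ and let $y$ range over the nonnegative orthant. The map $y\mapsto(1,y)/(1+\sum_i y_i)$ identifies this orthant with the part of the simplex where $w>0$. It preserves the signs of all $z_i$ and of $G$.

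We build a fully-connected network with first layer $y=\relu(x)$. For $1\le i\le n$, layer $i+1$ has one neuron with preactivation $z_i$. Its other neurons, the copies, apply an invertible affine map with positive weights and biases to the output of layer $i$. That output is nonnegative, so the copies are always active. Since $2\relu(z)=z+|z|$, induction shows that the output of layer $i+1$ is an invertible affine function of $(y,|z_1|,\dots,|z_i|)$. The weights giving $z_{i+1}$, and finally the output $G$, therefore exist.

Consider any nearby parameters. The first affine map is still invertible, and the copies are still always active. As a function of the output $y$ of its first layer, the network is given by the formulas of a nearby template. By Lemma \ref{lem:stable}, that template has the same $\mathcal S$, and all $y_i$ are positive on its set $\Sigma$. So the sign sequences on $Z$ are exactly the members of $\mathcal S$ with $w>0$, up to entries that are always $+$. If $w>0$ on $\Sigma$, then $y$ is bounded on $Z$, and so is $x$. The first layer has $m+1$ neurons, so almost all of these networks are regular.
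\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:operations}]
(1) Let $G'(\zeta)$ and $G''(\xi_0,\dots,\xi_{m''})$ be the outputs. If $m''=0$, the second set $\Sigma$ is finite and $w>0$ on it. We may then replace the second template by a closed one, given by a piecewise linear function of one variable with that many simple zeros. In all cases we can now choose coordinates so that its function $w$ does not involve $\xi_{m''}$.

Substitute $\xi_{m''}=G'(\zeta)/\varepsilon$, and keep the neurons of both templates. Condition (T1) is inherited. On the new set $\Sigma$ we have $G'=O(\varepsilon)$. By Lemma \ref{lem:stable}, for small $\varepsilon$ all these level sets of $G'$ have the same sign vectors and satisfy (T2). So the new set of sign vectors is the product of the two old ones. The value of $G'$ and the vanishing neurons of the first template have independent gradients. With (T2) for the second template, this gives (T2) for the new one. The cell counts multiply, and the chain complex is the tensor product, which proves the formula.

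(2) After affine changes of coordinates, assume $w=\xi_0$ in both templates. Since $\R^{m'+1}\setminus\{0\}$ is connected, we may change the signs of the outputs so that both functions $G^\infty$ are positive away from $0$. Let $e$ be the unit vector in the direction $\xi_1$. Perturb the coefficient of $\xi_1$ in each neuron $z$ in turn, so that its homogeneous version satisfies $z^\infty(\pm e)\ne0$. By Lemma \ref{lem:stable}, this does not affect $(h,P)$.

Translate the second template by $\tau e$. For $\xi$ in a compact set we have $z(\xi\pm\tau e)=\tau z^\infty(\pm e)+O(1)$, and similarly for the outputs. So for large $\tau$, on the zero set of either template, the neurons of the other have constant nonzero signs and its output is positive. Add the neuron $G'-G''$, and take the output
\[
\min(G',G'')=\tfrac12\big(G'+G''-|G'-G''|\big).
\]
Its zero set is the disjoint union of the two zero sets, and the new neuron has opposite nonzero signs on them. No cell is subdivided, and (T1) and (T2) are inherited.
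\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:models}]
For $S^r$, take inputs $z_0,\dots,z_r$ and $G=\sum_i|z_i|-1$. The zero set is the boundary of a cross-polytope, with $f_j=2^{j+1}\binom{r+1}{j+1}$. For $\Gamma_p$, add to $S^1$ the neurons $z_1-c$ for $p-2$ distinct values $c\in(0,1)$. This gives a polygon with $2p$ sides. For $E^r$, take inputs $w,z_1,\dots,z_r$ and $G=|w+1|+\sum_i|z_i|-2$. On the part of $\Sigma$ with $w>0$, all $3^r$ sign vectors of $z$ occur. In these three cases (T1), (T2) and the formulas are immediate.

\emph{The template $W_{k,n}$.} Let $n>2k$. For $k\ge1$, let
\[
Q=\{u\in\R^{2k}:\ell_1(u)\ge0,\dots,\ell_n(u)\ge0\}
\]
be the simple polytope dual to the cyclic $2k$-polytope with $n$ vertices. Place a vertex at the origin so that $\ell_i(u)=u_i$ for $i\le2k$. For $k=0$, let $Q$ be a point and let all $\ell_i=1$. Take inputs $z_1,\dots,z_{2k+1}$, and define
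\[
z_{i+1}=\varepsilon^{-1}\big(|z_i|-\ell_i(|z_1|,\dots,|z_{2k}|)\big)\quad(2k<i\le n),\qquad G=z_{n+1}.
\]
Fix $\sigma$ and write $u_i=\sigma_iz_i^\sigma$. Solving backwards shows that the hyperplane $G^\sigma=0$ is parametrized by $u_1,\dots,u_{2k}$, and that on it
\[
u_i=\ell_i+\varepsilon\sigma_{i+1}\ell_{i+1}+\varepsilon^2\sigma_{i+1}\sigma_{i+2}\ell_{i+2}+\cdots\qquad(2k<i\le n),
\]
where the sum ends with $\ell_n$. For small $\varepsilon$, the inequalities $u_i\ge0$ therefore define a simple polytope with the same labeled faces as $Q$. Simplicity gives (T2). Boundedness gives (T1), by the same computation without constant terms.

Thus $f_j=2^{n-2k+j}f_j(Q)$, there are $2^n$ pieces, and $h$ is $2^{n-2k}$ times the $h$-polynomial of the cyclic polytope:
\[
h_j=h_{2k-j}=2^{n-2k}\binom{n-2k+j-1}{j}\qquad(j\le k).
\]
For $k\ge1$, Lemma \ref{lem:realize} and the inequalities already proved give $\beta_j\le h_j=O(2^nn^{k-1})$ for $j\ne k$. Euler's relation then gives $\beta_k=h_k+O(2^nn^{k-1})$. For $k=0$ the zero set consists of $2^n$ points.

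\emph{The template $Y_p^r$.} Let $c$ be the continuous piecewise linear function with breakpoints $1,\dots,2p+1$, values $c(i)=i+(-1)^i/2$, slope $1$ on the left and slope $-1$ on the right. Take inputs $w,y,s_1,\dots,s_{r-1}$, and put $\rho=w+|y|$. The neurons are $y$, the $s_j$, and the functions $\rho-i$ for $1\le i\le2p+1$. The output is
\[
G=|y|+\|s\|_1-c(\rho).
\]
Then $G^\infty=|y|+\|s\|_1+|\rho|$, so (T1) holds.

For (T2), use the coordinates $(\rho,y,s)$. Up to constants, the vanishing neurons are distinct coordinate functions. Suppose $w>0$. If $(y,s)\ne0$, then $G$ depends on a further coordinate. If $(y,s)=0$, then $c(\rho)=0$, so $\rho$ is not a breakpoint and $c'(\rho)\ne0$. Suppose instead that $w=0$. Then $|y|=\rho\ge1/2$, and in the coordinates $(\rho,w,s)$ we have $G=\|s\|_1-w+\rho-c(\rho)$. Either $s\ne0$, or $c(\rho)=\rho$, in which case $\rho$ is not a breakpoint and $c'(\rho)\ne1$. This proves (T2).

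The zero set of $G$ is an $r$-sphere. Its part with $w\le0$ is given by $\|s\|_1\le c(\rho)-\rho$. This part consists of $2p$ disjoint closed discs, one for each even breakpoint and each sign of $y$. Hence $P=(2p-1)t+t^r$.

Over each breakpoint, and over each interval between consecutive breakpoints, the cells with $w>0$ correspond to the nonzero sign vectors of $(y,s)$. The only exception is that the two vectors with $s=0$ are missing over even breakpoints. Two consecutive breakpoints and two intervals therefore contribute
\[
(1+t)\cdot2[0,r-1]-2=2\big(2[1,r-1]+t^r\big)
\]
to $h$. There are $p$ such periods and $O(1)$ other cells.
\end{proof}

\subsubsection*{Sharpness}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cost}]
Let $\lambda=\log_2|b|$ and $n=\lfloor\lambda-\sqrt\lambda\rfloor$. Put
\[
\mu_k=\beta_k(W_{k,n})=(1+o(1))\,2^{n-2k}\lambda^k/k!.
\]
For each $k<m/2$, take $\lceil b_k/\mu_k\rceil$ copies of $W_{k,n}\times S^{m-2k}$. Each has $2^{n+m-2k+1}$ pieces and $\beta_k,\beta_{m-k}\ge\mu_k$. Also take $\lceil\max(0,b_{m-k}-b_k)/\mu_k\rceil$ copies of $W_{k,n}\times E^{m-2k}$. Each has $2^{n+m-2k}$ pieces and $\beta_{m-k}\ge\mu_k$. If $m$ is even, add $\lceil b_{m/2}/\mu_{m/2}\rceil$ copies of $W_{m/2,n}$.

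By Lemmas \ref{lem:operations} and \ref{lem:realize}, the union is realized by a regular network with $\beta_j\ge b_j$ for all $j$. Its number of pieces is
\[
\sum_{k\le m/2}2^{n+m-2k}\,b_k^*/\mu_k+O(2^n).
\]
Since $2^n=o(|b|/\lambda^m)$, this is the required value. If $b$ is symmetric, only closed templates are used, and the decision boundary is compact.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:cone}]
Put $d_k=q_k-q_{k-1}$ for $0\le k<m/2$, and $d'_k=q_{m-k}-q_{k-1}$ for $1\le k\le m/2$. Together with the $\beta_j$, these are linear coordinates on the space defined by Euler's relation. The cone is given by $\beta_j\ge0$, $\beta_0\le\beta_m$, $d_k\ge\beta_k$ and $d'_k\ge\max(0,\beta_k-\beta_{m-k})$.

Each row of the following table describes a vector whose listed coordinates are $1$ and whose other coordinates are $0$. The third column is computed from \eqref{eq:q}.
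\begin{center}
\small
\begin{tabular}{llll}
\toprule
Coordinates & Range & $(h,P)$ & Templates\\
\midrule
$\beta_k,\beta_{m-k},d_k$ & $0\le k<m/2$ & $(2[k,m-k],\ t^k+t^{m-k})$ & $W_{k,n}\times S^{m-2k}$\\
$\beta_{m-k}$ & $0\le k\le m/2$ & $(t^{m-k},\ t^{m-k})$ & $W_{k,n}\times E^{m-2k}$\\
$\beta_k,d_k,d'_k$ & $1\le k<m/2$ & $(2[k,m-k]+t^{m-k+1},\ t^k)$ & $W_{k-1,n}\times Y_p^{m-2k+2}$\\
$d_k$ & $0\le k<m/2$ & $((1+t)[k,m-k-1],\ 0)$ & $W_{k,n}\times\Gamma_p\times S^{m-2k-1}$\\
$d'_k$ & $1\le k\le m/2$ & $((1+t)t^{m-k},\ 0)$ & $W_{k-1,n}\times\Gamma_p\times E^{m-2k+1}$\\
\bottomrule
\end{tabular}
\end{center}

These vectors generate the cone. Given a point of the cone, subtract $\min(\beta_k,\beta_{m-k})$ times the first vector, for each $k<m/2$. Then remove the remaining Betti numbers with the second and third vectors. The inequalities ensure that the remainder is a nonnegative combination of the last two.

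By Lemmas \ref{lem:realize}--\ref{lem:models}, the templates in each row are realized by regular networks. Their vectors $(h,P)$, divided by suitable factors tending to infinity, converge to the vector of that row as $n,p\to\infty$. The origin is realized by networks with positive output. So the closed convex hull contains every generating ray, and hence the whole cone.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regions}]
Replacing the zero sign of the output by $+$ maps the pieces injectively to top-dimensional cells of $\CF$. So Theorem \ref{thm:cost} gives the lower bound. For the upper bound, realize $W_{k,n}\times S^{m-2k}$ with the least $n$ for which $\beta_j\ge b$. Then $2^n=O(b/(\log b)^k)$. The copies in the proof of Lemma \ref{lem:realize} are always active, so only $n+O(1)$ neurons can change sign. Hence there are $O(2^n)$ top-dimensional cells.
\end{proof}

\end{document}
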